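# Group Testing with Pretenders: Sharp Thresholds and a Hierarchy of Stages

Claude

*Autonomous unpublished manuscript*

***Abstract*—Among $n$ items there are at most $t=n^\alpha$ defectives and at most $\tau=n^\theta$ unknown *pretenders*, where $0<\alpha,\theta<1$. A pretender acts as a defective in each test with a fixed probability $p\in(0,1)$. We determine the number of tests needed for perfect recovery, with its leading constant and over all randomized designs, in the following cases. For nonadaptive testing we settle all $\theta<\alpha$, all $\theta>\alpha$ when the error probability is $n^{-\eta}$ with $\eta\ge2.1$, and explicit ranges of $\theta\ge\alpha$ when it is constant. For $\theta>\alpha$ and any fixed number $r\ge2$ of stages, the answer is an explicit constant times $\tau\ln^{(r)}n$, where $\ln^{(r)}$ is the iterated logarithm. In that regime $\ln^*n-O(1)$ stages are necessary and sufficient to reach the order of fully adaptive testing.**

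## I. Introduction

A group test reports whether a chosen set of items contains a defective. For noiseless tests and small error probability, the cost of finding $t=n^\alpha$ defectives is known precisely (see [3] for background). Coja-Oghlan, Gebhard, Hahn-Klimroth and Loick [7] showed that the nonadaptive threshold is
$$t\max\Big\{\frac{\ln(n/t)}{\ln2},\frac{\ln t}{\ln^22}\Big\},$$
and that two stages attain the counting bound $t\log_2(n/t)$. For outcomes corrupted by a memoryless channel, exact thresholds are known for standard random designs under symmetric noise [5], and for all designs when $t$ is linear in $n$ [9].

Mazumdar and Mohajer [11] proposed a model in which the errors come from the items. A fixed set of $\tau$ harmless items occasionally makes tests positive. They asked how many tests are needed, and gave the sufficient condition $m\ge3t(t+p\tau)\ln n$ for perfect recovery. We know of no earlier converse specific to this model. The obstacle is that the noise has memory: a scheme may learn where the pretenders are and discount their tests.

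We prove converses that allow for such learning, together with matching schemes. Throughout, $p$ is fixed and $t,\tau$ are powers of $n$. The nonadaptive order is then $(t+p\tau)\ln n$, and Theorems 1–3 give the constant in the ranges stated there. Ignoring the identity of the pretenders is exactly optimal in some of these ranges and strictly suboptimal in another. When pretenders outnumber defectives polynomially, Theorem 4 gives the constant for every fixed number $r\ge2$ of stages. Each further stage then saves an unbounded factor, whereas in classical group testing two stages are already optimal.

Several tools are borrowed. The random design is a version of that in [10], and discarding the members of negative tests is the COMP rule [4]. Replacing an oracle by a rough estimate appears in [9], and we compute the estimate with part of the data held out, as in [13]. Correlation inequalities were used for group testing converses in [2], [7], [12]. Our pruning of the design follows [7], [9], and our subsampling step is related to the change of density in [7]. Iterated logarithms are known to govern round-limited coin identification [1] and sparse set disjointness [14], and our multistage scheme uses the same kind of elimination schedule.

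### A. Problem Statement

There are disjoint unknown sets $T,S\subset[n]$ of *defectives* and *pretenders*, with $|T|\le t$ and $|S|\le\tau$. The other items are *healthy*. In each test, each pretender is independently active with probability $p$. A test is positive if it contains a defective or an active pretender. With $q=1-p$, the outcome $Y_j$ of a test $A_j\subset[n]$ therefore satisfies
$$\mathbb P[Y_j=0]=\mathbf 1\{A_j\cap T=\emptyset\}\,q^{|A_j\cap S|}.$$
An item is *cleared* once it has appeared in a negative test.

An $r$-stage scheme chooses the tests of each stage from earlier outcomes and its own coins. It never uses more than $m$ tests in total, and it outputs a set $\tilde T$. Let $m_r$ be the least $m$ for which some such scheme has $\mathbb P[\tilde T\ne T]\le\delta$ for every pair $(T,S)$ fixed in advance.

We fix $p,\alpha,\theta\in(0,1)$ and $\eta\ge0$, and let $n\to\infty$ with
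$$t=n^{\alpha+o(1)},\qquad \tau=n^{\theta+o(1)},\qquad \delta=n^{-\eta+o(1)},\qquad \limsup\delta<1.$$
Every constant error probability is covered by $\eta=0$. An event is *negligible* if its probability is $n^{-\omega(1)}$. Our remaining notation is listed below.

| Symbol | Meaning |
|---|---|
| $k$ | $t+p\tau$ |
| $\ell$ | $\ln n$ |
| $\ell_r$ | $\ell_1=\ell$ and $\ell_{r+1}=\max\{1,\ln\ell_r\}$ |
| $\pi$ | activation probability of a non-defective, $\pi\in\{0,p\}$ |
| $n_\pi$ | $n_0=n$ and $n_p=\tau$ |
| $H(c)$ | $h(e^{-c})$, where $h$ is binary entropy in nats |

**Remark 1** (Related formulations). *We treat $\tau$, like $t$, as an upper bound, and our converses use this. The argument in [11] covers all candidate defective sets at once, but only those disjoint from $S$. Here the guarantee is for each fixed pair, and mistaking a pretender for a defective is an error. The model also differs from dilution [6], where the randomly active items are the ones sought.*

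## II. The thresholds

Let $N$ be Poisson with mean $c/p$. For $0<s\le1$ define
$$g_\pi(c,s)=-c\ln\mathbb E\big[(1-(1-\pi)q^N)^s\big],$$
$$g_\pi(c)=g_\pi(c,1)=-c\ln\big(1-(1-\pi)e^{-c}\big),\qquad \gamma=\max_{c>0}g_p(c),$$
with $g_\pi(0)=0$. The parameter $c$ will be the mean number of defectives and active pretenders in a test.

**Theorem 1.** *If $\theta<\alpha$, then*
$$m_1\sim t\min_{c>0}\max\Big\{\frac{\ln(n/t)}{H(c)},\frac{\ln(t/\delta)}{g_0(c)},\frac{\ln(\tau/\delta)}{g_p(c)}\Big\}.\tag{1}$$

For constant $\delta$, the first two terms alone give the threshold of [7]. The third is the cost of rejecting pretenders.

**Theorem 2.** *Suppose that either*

*(a) $\theta>\alpha$ and $\alpha+\eta\ge2.1\,p(1+\eta)$, or*

*(b) $\theta\ge\alpha$ and $q(1+\eta)\le\theta+\eta\le4(\alpha+\eta)$.*

*Then*
$$m_1\sim k\min_{c>0}\max\Big\{\frac{\ln(n/\delta)}{g_0(c)},\frac{\ln(\tau/\delta)}{g_p(c)}\Big\},\tag{2}$$
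*and this is attained by outputting all uncleared items. In case (b), $m_1\sim k\ln(\tau/\delta)/\gamma$.*

If $\theta>\alpha$ and $\eta\ge2.1$, then (a) holds for $p\le1/(1+\eta)$ and (b) holds for all other $p$.

**Theorem 3.** *If $\eta=0$, $\theta>\alpha$ and $4(1-\theta)\ln(1/p)\le p^2\theta$, then*
$$m_1\sim p\tau\inf_{c>0,\ 0<s\le1}\frac{s\ln\tau+(1-s)\ln t}{g_p(c,s)}.\tag{3}$$

By strict Jensen, $g_p(c,s)>sg_p(c)$ for $s<1$. For small $\alpha$, (3) is therefore below (2) by a constant factor. Learning the pretenders then helps, so the conditions of Theorem 2 cannot simply be dropped.

**Theorem 4.** *Let $\theta>\alpha$. For every fixed $r\ge2$,*
$$m_r\sim\frac{p\tau\,\ell_r}{\gamma}.\tag{4}$$
*Moreover, $m_r=\Theta(\tau\ell_r)$ uniformly over all $r\ge1$. Thus fully adaptive testing takes $\Theta(\tau)$ tests, and this order is attained exactly when $r\ge\ln^*n-O(1)$.*

We do not determine the nonadaptive constant for $\theta\ge\alpha$ outside Theorems 2 and 3, or the multistage constants for $\theta\le\alpha$.

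The proofs use the following estimates.

**Lemma 5.** *The functions $H$ and $g_\pi$ are concave on $[0,1]$. The functions $H$ and $g_\pi(\cdot,s)$ decrease on $[1,\infty)$. For all $c>0$ and $0<s\le1$,*
$$g_p(c,s)\le\big(s+\tfrac14(1-s)\big)\,g_p(c),\tag{5}$$
$$g_\pi(c,s)\le\big(s+2.1p(1-s)\big)\,g_\pi(\max\{c,\ln2\}).\tag{6}$$

*Proof:* The claims about $H$ follow from $H'=-e^{-c}\ln(e^c-1)$ and $H''=e^{-c}\ln(e^c-1)-1/(e^c-1)$. Put $u=(1-\pi)e^{-c}$. Then
$$g_\pi'=-\ln(1-u)-\frac{cu}{1-u},\qquad g_\pi''=\frac{u\,(c-2(1-u))}{(1-u)^2},$$
and $c\le2(1-e^{-c})$ on $[0,1]$ gives concavity.

Both $1-(1-z)^s$ and $-\ln(1-z)$ vanish at zero and have nonnegative Taylor coefficients. Also $\mathbb Eq^{jN}=e^{-c(1-q^j)/p}$. So $g_\pi(c,s)$ is a nonnegative combination of functions $ce^{-\lambda c}$ with $\lambda\ge1$, each of which decreases for $c\ge1$.

The variable $F=1-(1-\pi)q^N$ has mean $1-u$ and variance $u^2(e^{pc}-1)$. Hölder's inequality gives $(\mathbb EF)^{2-s}\le\mathbb EF^s\,(\mathbb EF^2)^{1-s}$, so
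$$g_\pi(c,s)\le sg_\pi(c)+(1-s)d,\qquad d=\frac{cu^2(e^{pc}-1)}{(1-u)^2}.$$

Let $\pi=p$. The weighted AM–GM inequality and the bound $(1+p)^{1+p}\le(1+p)(1+p^2)\le1/q$ give
$$\Big(\frac{1+u}2\Big)^2=\Big(\frac{1+p}2\cdot\frac1{1+p}+\frac q2e^{-c}\Big)^2\ge qe^{-qc}=ue^{pc}.$$
Hence $u(e^{pc}-1)\le(1-u)^2/4$ and $d\le cu/4\le g_p(c)/4$. This proves (5).

For (6), use $e^{pc}-1\le p(e^c-1)$ and $cu\le u(e^c-1)\le(1-\pi)(1-u)$ to get
$$d\le p(1-\pi)\frac{cu}{1-u}\le p(1-\pi)^2.$$
For $c\ge\ln2$ we have $u\le1/2$, and so $-\ln(1-u)\ge\frac u{1-u}\ln2$. This gives $d\le pg_\pi(c)/\ln2$. At $c=\ln2$ the same inequality gives $g_\pi'(\ln2)\ge0$ and $g_\pi(\ln2)\ge(1-\pi)^2\ln^22$. Thus for $c<\ln2$ we have $g_\pi(c)\le g_\pi(\ln2)$ and $d\le pg_\pi(\ln2)/\ln^22$. Finally, $1/\ln^22<2.1$. ∎

## III. Achievability via random blocks

Fix $c>0$. The *block design* has $\Delta$ independent blocks of $B=\lceil k/c\rceil$ tests, so $m=\Delta B$. In each block, every item independently joins one uniformly random test. A block clears a non-defective of type $\pi$ with probability at least $(1-\pi)(1-1/B)^t(1-p/B)^\tau=(1-\pi)e^{-c}+o(1)$. Hence
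$$\mathbb P[\text{the item is not cleared}]\le\exp\big(-(g_\pi(c)-o(1))\,m/k\big).\tag{7}$$
A union bound proves the upper bound in Theorem 2. It also shows that $m_1=O(k\ell)$ for all $\alpha,\theta$.

For Theorems 1 and 3, take $\Delta=\Theta(\ell)$ and divide the blocks into a constant number $K$ of equal *batches*. For each batch $a$, let $R_a$ be a set of items determined by $(T,S)$ and the other batches. A block of batch $a$ is *spoiled* for $i$ if the test of $i$ in that block meets $R_a\setminus\{i\}$.

**Lemma 6.** *For every $\sigma>0$ there is $\xi>0$ such that the following event has probability $o(\delta)$: all $|R_a|\le\xi k$, and some item has at least $\sigma\Delta$ spoiled blocks.*

*Proof:* Some batch must contain $\sigma\Delta/K$ of these blocks. Given the other batches, its blocks are spoiled independently, each with probability at most $c\xi$. So the event has probability at most $nK2^\Delta(c\xi)^{\sigma\Delta/K}$, which is $o(\delta)$ for small $\xi$. ∎

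*Proof of Thm. 1 (upper bound):* Here $k\sim t$ and $\tau\Delta=o(m)$. Fix $c$, and let $m$ be $1+\epsilon+o(1)$ times the corresponding value in (1). Take $K$ large enough that $m'=(1-1/K)m$ is at least $(1+\epsilon/2)t\ln(n/t)/H(c)$.

Consider the $m'$ tests outside batch $a$. Let $T_a$ be a smallest set that meets none of the negative ones and all but at most $\tau\Delta$ of the positive ones. Since $T$ qualifies, $|T_a|\le|T|$. We claim that $|T\setminus T_a|\ge\xi t$ is negligible for every fixed $\xi>0$.

Outside a negligible event, every $W\subset T$ misses $m'(e^{-c|W|/t}+o(1))$ of these tests. Indeed, by McDiarmid's inequality a deviation of $m\ell^{-1/3}$ has probability $e^{-\Omega(t\ell^{1/3})}$, and there are at most $2^t$ sets $W$. Condition on placements and activations of $T\cup S$ with this property.

For a candidate $T'$ with $|T'|\le|T|$, write $W=T'\cap T$ and $Z=T'\setminus(T\cup S)$. Suppose $|T\setminus W|=xt$ with $x\ge\xi$, so that $|Z|\le xt$. For $T'$ to qualify, two things must happen.

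- $Z$ avoids the negative tests. There are at least $(1-o(1))m'e^{-c}$ of them.
- With at most $2\tau\Delta$ exceptions, $Z$ meets each test that meets $T$ but not $W$. There are at least $(1-o(1))m'e^{-c}(e^{cx}-1)$ of these.

The exceptions can be chosen in $e^{o(m)}$ ways. In each block, replace the $|Z|$ placements by a Poisson number with the same mean. Undoing this costs a factor of at most $(e\sqrt t)^\Delta=e^{o(m)}$. Tests are now met independently with probability $1-e^{-\zeta}$, where $\zeta=|Z|/B$. The two requirements thus hold with probability at most
$$\exp\Big(-(1-o(1))\,m'e^{-c}\big[\zeta-(e^{cx}-1)\ln(1-e^{-\zeta})\big]+o(m)\Big).$$
The bracket is smallest at $\zeta=cx$, where it equals $\phi(cx)$ for $\phi(z)=e^zH(z)$. Since $\phi(0)=0$ and $\phi'(z)=-e^z\ln(1-e^{-z})$ decreases, $\phi(cx)\ge x\phi(c)$. So the probability is at most $\exp(-xm'H(c)+o(m))$. For each $x$ there are at most $\exp(xt\ln(n/t)+O(t))$ pairs $(W,Z)$. A union bound proves the claim.

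Say that a block of batch $a$ *votes* for $i$ if the test of $i$ avoids $T_a\setminus\{i\}$. Output the uncleared items with at least $\sigma\Delta$ votes. Apply Lemma 6 with $R_a=(T\triangle T_a)\cup S$. With probability $1-o(\delta)$, every item has fewer than $\sigma\Delta$ spoiled blocks, and by (7) every pretender is cleared.

Every vote for an uncleared healthy item comes from a spoiled block, so no healthy item is output. A defective gets a vote from every unspoiled block in which its test has no other defective. The probability that it is the only defective in fewer than $2\sigma\Delta$ of its tests is at most
$$e^{\Delta h(2\sigma)}\big(1-e^{-c}+o(1)\big)^{(1-2\sigma)\Delta}.$$
For small $\sigma$ this is $o(\delta/t)$, by the second term of (1). ∎

*Proof of Thm. 3 (upper bound):* Here $k\sim p\tau$. Fix $s$ and $c$; by Lemma 5 we may take $c\le1$. Put $\psi=g_p(c,s)/c$ and $K=100$, and let
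$$\Delta\sim(1+\epsilon)\big(s\ln\tau+(1-s)\ln t\big)/\psi.$$
Since $\psi\le s\ln(1/p)$, the hypothesis gives $e^{-p^2\Delta/4}\le\tau/n$ for large $n$.

We first estimate $S$. Let $\lambda=(1-1/B)^{|T|}(1-p/B)^{|S|}\ge e^{-1}-o(1)$. By McDiarmid's inequality, the fraction $\lambda_a$ of negative tests outside batch $a$ is $\lambda+o(1)$, except on a negligible event. Let $S_a$ consist of the items whose own fraction of negative tests outside batch $a$ is at most $q\lambda_a+p/200$.

This fraction has mean $q\lambda+o(1)$ for a pretender and mean $\lambda$ for a healthy item. By Hoeffding's inequality, a pretender is missed with probability $n^{-\Omega(1)}$. Up to a negligible term, a healthy item is included with probability at most
$$\exp\big(-2(0.36p)^2\cdot0.99\Delta\big)\le(\tau/n)\,n^{-\Omega(1)}.$$
By Markov's inequality, all $R_a=S\triangle S_a$ have size $o(k)$ with probability $1-n^{-\Omega(1)}=1-o(\delta)$.

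Let $N_{ib}$ count the pretenders other than $i$ in the test of $i$ in block $b$. Put $F_{ib}=1-q^{1+N_{ib}}\in[p,1]$ and $\Pi_i=\prod_bF_{ib}$. The decoder computes $\Pi_i$ with $S_a$ in place of $S$ in batch $a$. It outputs the uncleared items whose computed value is at most $t/\tau$. By Lemma 6, we may assume that every computed value is within a factor $n^{O(\sigma)}$ of $\Pi_i$.

The variable $N_{ib}$ is dominated by $\mathrm{Bin}(\tau,1/B)$, so $\mathbb EF_{ib}^s\le e^{-\psi}+o(1)$. By Markov's inequality for $\Pi_i^s$, a defective is rejected with probability at most $(\tau/t)^se^{-\psi\Delta}n^{O(\sigma)}$.

Let $Y_{ib}$ be the outcome of the test of $i$ in block $b$. For a pretender, $\mathbb E[Y_{ib}F_{ib}^{s-1}]\le e^{-\psi}+o(1)$. By Markov's inequality for $\prod_bY_{ib}F_{ib}^{s-1}$, it is accepted with probability at most $(t/\tau)^{1-s}e^{-\psi\Delta}n^{O(\sigma)}$. For a healthy item, $\mathbb E[Y_{ib}\mid N_{ib}]=F_{ib}-pq^{N_{ib}}+o(1)$, so the same expectation is at most $e^{-\psi}-p/e+o(1)$. This improves the bound by a factor $e^{-p\Delta/e}\le\tau/n$.

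Summing over all items gives $\tau^st^{1-s}e^{-\psi\Delta}n^{O(\sigma)}$, which is $n^{-\Omega(1)}$ for small $\sigma$. ∎

*Proof of Thm. 4 (upper bound):* The case $r=1$ follows from (7). Otherwise, by using fewer stages if necessary, assume $\ell_{r-1}>1$. Let $c$ maximize $g_p$, and put
$$\tau_0=\tau,\qquad\tau_1=\tau/\ell_{r-1},\qquad\tau_j=\tau/\ell_{r-j}^2\quad(2\le j<r).$$
Stage $j$ applies the block design to the uncleared items, with $t+p\tau_{j-1}\sim p\tau_{j-1}$ in place of $k$. For $j<r$ it uses $\lceil(1+\epsilon)(c/\gamma)\ln(\tau/\tau_j)\rceil$ blocks.

Suppose at most $\tau_{j-1}$ pretenders enter stage $j$, and $U\ge\tau/\ell^2$ of them are not cleared by its first few blocks. Count those whose test in the next block is negative and contains at most $\ell$ pretenders. The mean is at least $(qe^{-c}-o(1))U$. Changing the placement and activity of one item changes the count by at most $2\ell$, and healthy items have no effect. By McDiarmid's inequality, outside a negligible event the block multiplies $U$ by at most $1-qe^{-c}+o(1)=e^{-\gamma/c}+o(1)$.

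Hence at most $\tau_j$ pretenders survive stage $j$. By (7), $O(\ell)$ blocks in stage $r$ then clear every remaining non-defective with probability $1-o(\delta)$.

Stage 1 uses at most $(1+\epsilon+o(1))p\tau\ell_r/\gamma+O(\tau)$ tests. Stage 2 uses $O(\tau)$, and stage $j\ge3$ uses $O(\tau/\ell_{r-j+1})$. The last terms sum to $O(\tau)$, because $\ell_{i-1}\ge2\ell_i$ for $2\le i<r$. ∎

## IV. Converse via switching

Take a scheme with error at most $\delta$. By Section III we may assume $m=O(k\ell)$. Put $t'=(1-1/\ell)t$ and $\tau'=(1-1/\ell)\tau$. Let each item independently be defective with probability $t'/n$ and a pretender with probability $\tau'/n$. Exceeding $t$ or $\tau$ is negligible. Fixing the coins gives a deterministic scheme with average error $P_e\le\delta+n^{-\omega(1)}$.

We order the states as healthy $<$ pretender $<$ defective. Harris's inequality [8] says that nonnegative increasing functions $f_j$ of independent variables satisfy $\mathbb E\prod_jf_j\ge\prod_j\mathbb Ef_j$.

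### A. Changing the state of one item

Write $j\ni i$ when $i\in A_j$. Given the states of the other items, let $F_{ij}^\pi$ be the probability that test $j$ would be positive if $i$ had activation probability $\pi$. For a fixed test, this is an increasing function of the states, with values in $\{0\}\cup[p,1]$. Put
$$L_i^\pi=\prod_{j\ni i}F_{ij}^\pi,\qquad X=\sum_{i\in T}\Big(\frac n{2t}L_i^0+\frac\tau tL_i^p\Big).$$
Let $U$ be the number of pretenders that are never cleared.

**Lemma 7.** *For any number of stages, $\mathbb E\big[(X+Ut/\tau)\,\mathbf 1\{\tilde T=T\}\big]\le P_e$.*

*Proof:* A *run* consists of the states of all items and the sequence of outcomes. Take a successful run and change one state, keeping the outcomes. The tests and $\tilde T$ stay the same, so the new run fails. We use three kinds of change.

- Making a defective $i$ healthy multiplies the probability of the run by $(n-t'-\tau')L_i^0/t'\ge nL_i^0/(2t)$.
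- Making a defective $i$ a pretender multiplies it by $\tau L_i^p/t$.
- Making an uncleared pretender defective multiplies it by at least $t/\tau$.

In the new run, the changed item is the only element of $T\triangle\tilde T$. It was defective if it lies in $\tilde T$, and a pretender otherwise. So no failed run is produced twice, and summing the probabilities proves the lemma. ∎

### B. Making the dependence local

We prune the first stage. The *load* of test $j$ is $c_j=(t'+p\tau')|A_j|/n$. Outside a negligible event, all tests of load above $\ell^2$ are positive. Replace them by empty tests. There remain $O(n\ell^3)$ incidences, so $O(n/\ell)$ items lie in more than $\ell^4$ tests. Delete those items. From now on $A_j$ and $c_j$ refer to the pruned matrix.

If $r=1$, a decoder for the pruned instance can simulate the deleted items, set the emptied tests to positive, and run the original decoder. After fixing its coins, we may assume that $P_e\le\delta+n^{-\omega(1)}$ and Lemma 7 hold for the pruned instance. For $r\ge2$ we use only one fact: outside the negligible event, an item left uncleared by the pruned matrix is also left uncleared by the actual first stage.

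Now generate the states in two steps. Let $v=(t+\tau)\ell^7$, and put each remaining item into a set $V$ with probability $v/n$. Each member of $V$ is then defective with probability $t'/v$ and a pretender with probability $\tau'/v$. All other items are healthy. Write
$$\rho=(t'+p\tau')/v=\Theta(\ell^{-7}),\qquad v_j=|A_j\cap V|,\qquad c_j'=\rho(v_j-1).$$
By Bernstein's inequality, outside a negligible event $V$ is *typical*, meaning that $|V|=(1+O(1/\ell))v$ and $|\rho v_j-c_j|\le1/\ell$ for all $j$. Write $\mathbb E_V$ for expectation given $V$.

For typical $V$, each test contains $O(\ell^9)$ members of $V$, and each item lies in at most $\ell^4$ tests. Suppose that to each $i\in V$ we attach a variable depending only on the state of $i$ and on the states and activations in its tests. Then, given $V$, each variable is independent of all but $D=\ell^{O(1)}$ of them.

Let $I$ be the set of members of $V$ all of whose tests have $v_j>\ell$. Since $|V\setminus I|\le m\ell$, we have $|I|\sim v$. For $i\in I$ we have $\mathbb E_VF_{ij}^\pi\ge1-(1-\pi)e^{-c_j'}$, so Harris's inequality gives
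$$\mathbb E_VL_i^\pi\ge\exp\Big(-\sum_{j\ni i}\frac{g_\pi(c_j')}{c_j'}\Big).\tag{8}$$

Call $G:[0,\infty)\to[0,\infty)$ *admissible* if it is bounded and uniformly continuous. For such $G$ and any $I'\subset I$ with $|I'|\sim v$, double counting and $\rho v\sim k$ give
$$\frac1{|I'|}\sum_{i\in I'}\sum_{j\ni i}\frac{G(c_j')}{c_j'}\le\sum_{j:\,v_j>\ell}\frac{v_j\,G(c_j')}{|I'|\rho(v_j-1)}\le\frac1k\Big(\sum_jG(c_j)+o(m)\Big).\tag{9}$$

### C. One stage

In this subsection $r=1$.

**Lemma 8.** *There are a typical $V$ and a set $I'\subset I$ with $|I'|\sim v$ such that*
$$\mathbb E_V\min\{t,n_\pi L_i^\pi\}\le\delta n^{o(1)}\qquad\text{for all }i\in I',\ \pi\in\{0,p\}.$$

*Proof:* Lemma 7 gives $\mathbb E[(1+X)\mathbf 1\{\tilde T=T\}]\le1$. By Cauchy–Schwarz, $(1-P_e)^2\le\mathbb E[1/(1+X)]$. So $\mathbb E[X/(1+X)]$ is $O(\delta)$ and is bounded away from 1.

Obtain $X'\le X$ by keeping the summands with $i\in I$ and truncating each at 1. Let $\mu=\mathbb E_VX'$. For typical $V$, local dependence gives $\mathbb E_VX'^2\le\mu^2+D\mu$. By Cauchy–Schwarz again,
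$$\mathbb E_V\frac{X'}{1+X'}\ge\frac{\mu}{1+D+\mu}.$$
Hence the typical $V$ that minimizes $\mu$ has $\mu=O(D\delta)$. Since $L_i^\pi$ does not depend on the state of $i$, for each $\pi$ we have
$$\mu\ge\frac1{3v}\sum_{i\in I}\mathbb E_V\min\{t,n_\pi L_i^\pi\}.$$
So only $O(v/\ell)$ of these terms exceed $\ell D\delta$. ∎

*Proof of Thm. 1 (lower bound):* We have $\min\{t,n_\pi L\}\ge\min\{t,n_\pi\}L$ for $L\in[0,1]$. Thus Lemma 8, (8) and (9) give, for all $\alpha,\theta$,
$$\sum_jg_\pi(c_j)\ge(1-o(1))\,k\ln\big(\min\{t,n_\pi\}/\delta\big).\tag{10}$$

Next, let $Q$ be the product measure on outcomes in which $Q_j(0)$ is $e^{-c_j}$ clipped to $[1/\ell,1-1/\ell]$. Given any typical $V$, test $j$ is negative with probability $e^{-c_j}+O(1/\ell)$. So $-\ln Q(Y)$ has conditional mean $\sum_jH(c_j)+o(m)$. Its variance is at most $m\ell^{O(1)}$, by local dependence. With probability $1-o(1)$, the vector $Y$ therefore lies in a fixed set of size at most $\exp(\sum_jH(c_j)+o(k\ell))$.

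Also $|T|\sim t$ with probability $1-o(1)$, and each such value of $T$ has probability at most $(t/n)^{(1-o(1))t}$. The success probability is bounded away from zero and $k\sim t$, so
$$\sum_jH(c_j)\ge(1-o(1))\,t\ln(n/t).\tag{11}$$

Let $c=\frac1m\sum_j\min\{c_j,1\}$. By Lemma 5 and Jensen's inequality, the left sides of (10) and (11) are at most $mg_\pi(c)$ and $mH(c)$. This proves (1). ∎

When $\theta>\alpha$, the bound (10) is too weak. We need a large deviation lower bound for $L_i^\pi$, although an arbitrary design may correlate its factors strongly. The next lemma shows that monotonicity is enough.

**Lemma 9.** *Let $F_j$ be $O(\ell)$ increasing functions of independent variables, with values in $\{0\}\cup[p,1]$ and with $\mathbb EF_j=\Omega(1)$. Suppose that $-\sum_j\ln\mathbb EF_j^s\le sx+(1-s)y$ for all $s\in(0,1]$. Then*
$$\mathbb E\min\Big\{e^y,\ e^x\prod_jF_j\Big\}\ge n^{-o(1)}.$$

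*Proof:* Partition the indices into $O(\sqrt\ell)$ groups of size at most $\sqrt\ell$. For a group $J$ put $F_J=\prod_{j\in J}F_j$. For integers $0\le u\le\lceil\sqrt\ell\ln(1/p)\rceil$ put $d_J(u)=-\ln\mathbb P[F_J\ge e^{-u}]$. By Harris's inequality,
$$\prod_{j\in J}\mathbb EF_j^s\le\mathbb EF_J^s\le\sum_ue^{1-su-d_J(u)}.$$
So for each $s$ some $u$ satisfies
$$d_J(u)+su\le-\sum_{j\in J}\ln\mathbb EF_j^s+O(\ln\ell).$$
Since $F_j^s\ge F_j$, this $u$ has $d_J(u)\le C\sqrt\ell$, with $C$ independent of $s$.

Let $P_J$ be the set of points $(d_J(u)+u,\ d_J(u))$ with $d_J(u)\le C\sqrt\ell$. Let $P$ be the Minkowski sum of the sets $P_J$. We have shown that
$$\min_{(x',y')\in P}\big[s(x'-x)+(1-s)(y'-y)\big]\le O(\sqrt\ell\ln\ell)$$
for $s\in(0,1]$, and by continuity this holds at $s=0$. By the minimax theorem, the convex hull of $P$ has a point with $x'\le x+o(\ell)$ and $y'\le y+o(\ell)$.

Write that point as the mean of a sum of independent random points, one from each $P_J$. Each coordinate of the sum has variance $O(\ell^{3/2})$. So $P$ itself contains a point $(x',y')$ satisfying the same bounds.

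Let $u_J$ be the levels defining this point. By Harris's inequality, all the events $F_J\ge e^{-u_J}$ hold together with probability at least $e^{-y'}$. When they do, $\prod_jF_j\ge e^{y'-x'}$. The expectation is therefore at least $\min\{e^{y-y'},e^{x-x'}\}\ge n^{-o(1)}$. ∎

Put $\beta_0=(\alpha+\eta)/(1+\eta)$ and $\beta_p=(\alpha+\eta)/(\theta+\eta)$, so that $\ln(t/\delta)\sim\beta_\pi\ln(n_\pi/\delta)$.

**Lemma 10.** *Let $\theta>\alpha$. If $G$ is admissible and $g_\pi(c,s)\le(s+(1-s)\beta_\pi)G(c)$ for all $c>0$ and $s\in(0,1]$, then*
$$\sum_jG(c_j)\ge(1-o(1))\,k\ln(n_\pi/\delta).$$

*Proof:* Take $V$ and $I'$ from Lemma 8. Fix a small $\kappa>0$, and call test $j$ *moderate* if $\kappa\le c_j'\le1/\kappa$. For $i\in I'$, let $a_i$ be the sum of $G(c_j')/c_j'$ over its moderate tests. Let $b_i$ be the sum of $g_\pi(c_j')/c_j'$ over its other tests. We claim that, uniformly in $i$,
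$$a_i+b_i/\beta_\pi\ge\ln(n_\pi/\delta)-o(\ell).\tag{12}$$

We may assume $a_i\le\ln(n_\pi/\delta)$. Since $G\ge g_\pi$, item $i$ then has $O(\ell)$ moderate tests. In each of them, the number of pretenders other than $i$ is $\mathrm{Bin}(v_j-1,\tau'/v)$. Because $t=o(\tau)$, this is within total variation distance $o(1)$ of a Poisson variable with mean $c_j'/p$. Other defectives only increase $F_{ij}^\pi$. So, uniformly in $s$,
$$-\ln\mathbb E_V(F_{ij}^\pi)^s\le g_\pi(c_j',s)/c_j'+o(1).$$
Lemma 9 thus applies to the moderate tests, with $x=a_i+o(\ell)$ and $y=\beta_\pi a_i+o(\ell)$.

Write $L_i^\pi=L'L''$, where $L'$ is the product over the moderate tests. Then $\min\{t,n_\pi L_i^\pi\}\ge L''\min\{t,n_\pi L'\}$, and Harris's inequality gives
$$\mathbb E_V\min\{t,n_\pi L_i^\pi\}\ge e^{-b_i}\min\{te^{-\beta_\pi a_i},\,n_\pi e^{-a_i}\}\,n^{-o(1)}.$$
Since $\beta_\pi\le1$, comparison with Lemma 8 proves (12).

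Average (12) over $I'$ using (9). The average of $b_i$ is at most $O(\ell)\sup_{c\notin[\kappa,1/\kappa]}g_\pi(c)$, with an implied constant independent of $\kappa$. This supremum tends to zero with $\kappa$, which proves the lemma. ∎

*Proof of Thm. 2 (lower bound):* In case (a), $\beta_p\ge\beta_0\ge2.1p$. By (6), Lemma 10 applies for both values of $\pi$, with $G(c)=g_\pi(\max\{c,\ln2\})$. Clip every load to $[\ln2,1]$ and let $c$ be the average of the clipped loads. Lemma 5 gives $mg_\pi(c)\ge(1-o(1))k\ln(n_\pi/\delta)$ for both $\pi$, as required.

In case (b), we have $m\gamma\ge(1-o(1))k\ln(\tau/\delta)$. For $\theta=\alpha$ this follows from (10). For $\theta>\alpha$ it follows from (5) and Lemma 10 with $G\equiv\gamma$, since $\beta_p\ge1/4$. Convexity of $-\ln(1-z)$ gives $g_p\le qg_0$. As $q(1+\eta)\le\theta+\eta$, the second term of (2) asymptotically dominates for every $c$. So (2) is asymptotic to $k\ln(\tau/\delta)/\gamma$. ∎

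*Proof of Thm. 3 (lower bound):* Apply Lemma 10 with $\pi=p$ and the constant function
$$G\equiv\sup_{c,s}\frac{g_p(c,s)}{s+(1-s)\alpha/\theta}.$$
This is finite because $g_p(c,s)\le\gamma$. ∎

### D. Several stages

*Proof of Thm. 4 (lower bound):* Let $U_j$ be the number of uncleared pretenders after stage $j$, and put $\epsilon_0=\alpha/4$. By Lemma 7,
$$\mathbb P[\tilde T=T,\ U_r\ge\tau n^{-\epsilon_0}]\le n^{\epsilon_0}/t=o(1).\tag{13}$$
A successful scheme must therefore clear almost all pretenders. We bound how fast this can be done, even with knowledge of $S$ and $T$. We may assume $3\tau/4\le U_0=|S|\le\tau$.

A test clears at most $\max_NNq^N=O(1)$ pretenders in expectation. By Markov's inequality, $U_r<\tau/4$ has probability $O(m/\tau)$. Together with (13), this gives $m=\Omega(\tau)$ for every $r$.

Now condition on the states and on the first $j$ stages. The outcomes in stage $j+1$ are independent, and a test with $N$ pretenders is positive with probability at least $1-q^N$. Let $\Gamma=\max_{N\ge1}[-N\ln(1-q^N)]$. Jensen's inequality over the uncleared pretenders gives
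$$\mathbb EU_{j+1}\ge U_j\exp(-\Gamma m/U_j).$$
The outcome of such a test has variance at most $q^N$ and affects $U_{j+1}$ by at most $N$. The Efron–Stein inequality gives $\operatorname{Var}U_{j+1}=O(m)$. If the displayed lower bound is at least $\tau^{2/3}$, then $U_{j+1}$ is at least half of it with probability $1-n^{-\Omega(1)}$.

Put $w=1+\Gamma m/\tau$, $x_j=\tau/U_j\ge1$ and $z_j=2wx_j$. Since $2y\le e^y$ for all $y$,
$$2w\cdot2x_je^{(w-1)x_j}\le e^{w+wx_j}\le e^{z_j}.$$
Also $\tau n^{-\epsilon_0}\ge\tau^{2/3}$. Hence, whenever $z_j\le\epsilon_0\ell$, we have $z_{j+1}\le e^{z_j}$ with probability $1-n^{-\Omega(1)}$.

Choose $C_0>1$ such that $y^{\epsilon_0}\le\epsilon_0y$ for all $y\ge C_0$. If $\ell_r<C_0$, the bound $m=\Omega(\tau)$ suffices. Assume then that $\ell_r\ge C_0$, which implies $r\le\ell$. Suppose that for some $j<r$,
$$z_j\le\epsilon_0\ell_{r-j}\quad\text{with probability }1-o(1).\tag{14}$$
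The recursion carries (14) forward to $j=r-1$ and then gives $z_r\le n^{\epsilon_0}$. By (13) the success probability would tend to zero. So (14) is impossible.

Take $j=0$. Since $z_0\le3w$, we must have $3w>\epsilon_0\ell_r$. Together with $m=\Omega(\tau)$, this proves $m=\Omega(\tau\ell_r)$ uniformly in $r$.

Finally, fix $r\ge2$ and suppose $m\le(1-\epsilon)p\tau\ell_r/\gamma$. Given a typical $V$, count the pretenders in $I$ that the pruned first stage leaves uncleared. By (8), Jensen's inequality and (9) with $G\equiv\gamma$, the mean of this count is
$$\frac{\tau'}v\sum_{i\in I}\mathbb E_VL_i^p\ge(1-o(1))\,\tau e^{-(1+o(1))m\gamma/k}\ge\tau\,\ell_{r-1}^{-(1-\epsilon/2)}.$$
Its variance is at most $D$ times its mean. So with probability $1-o(1)$, $U_1$ is at least half of this bound. Then
$$z_1=O\big(\ell_r\,\ell_{r-1}^{1-\epsilon/2}\big)=o(\ell_{r-1}),$$
which is (14) with $j=1$. This contradiction proves (4). ∎
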